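# A logarithmic threshold for local solvers in the smoothed generalized cutting plane method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cutting plane method of Doagooei and Tammer, each iterate is an almost global minimizer of a max-min model smoothed with a parameter $p_k$. We study when a local solution can be used instead. Consider $L$-Lipschitz objectives on a compact convex set of diameter $D$ in the maximum norm. Let $(p_k)$ be nondecreasing and unbounded, and put $\theta=\limsup_k(\ln k)/p_k$. If $\theta<LD/2$, every deterministic rule that computes cuts of bounded slope from function values misses the optimal value for some objective and some choice of local minimizers. If $\theta\ge LD/2$, ordinary simplicial cuts suffice, provided that each iterate minimizes the smoothed model on a ball of fixed radius. If $\theta$ exceeds this threshold by a factor depending only on the dimension, suitably oriented cuts suffice with arbitrary approximate stationary points.

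*Mathematics Subject Classification.* 90C26, 90C60, 65K05.

*Key words and phrases.* Cutting plane method, minimum type subgradient, smoothing, local minimizer, lower bound.

## 1. Introduction

Many global optimization algorithms reduce their task to a sequence of auxiliary problems, and their convergence proofs assume that these are solved globally. When the auxiliary problems are nonconvex, it is tempting to pass them to a local solver. We ask, for one such algorithm, whether convergence can survive this change.

The generalized cutting plane method of abstract convexity [10, 12] repeatedly minimizes the maximum of the minorants collected so far. In the cutting angle method [1, 3] the minorants are minima of affine functions; a combination with local search on the objective appears in [2]. Doagooei and Tammer [5] use minima of $n+1$ affine functions and replace the model by a log-sum-exp approximation $\Phi_k$ from [13], with parameter
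$$p_k>(k+1)\ln\big((k+1)(n+1)\big). \tag{1.1}$$
Their analysis requires bounded slopes and an almost global minimizer of $\Phi_k$. The solvers they suggest, gradient projection and augmented Lagrangian methods, are local. Local methods for smoothing a *fixed* max-min function are studied in [4, 11, 13]. We know of no result that says when local solutions make the outer iteration converge globally.

We show that, for nondecreasing unbounded $(p_k)$, the answer is governed by $\theta=\limsup_k(\ln k)/p_k$. Let the objective be $L$-Lipschitz on a compact convex set of diameter $D$.

- If $\theta<LD/2$, no deterministic rule that builds cuts of bounded slope from function values succeeds for all such objectives and all choices of local minimizers (Theorem 3.3). Condition (1.1) forces $\theta=0$.
- The constant is exact for iterates that are optimal on balls of a fixed, arbitrarily small radius (Theorem 4.2).
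- For mere stationary points, symmetric cuts can fail for every $(p_k)$ (Example 4.8). We construct cuts with $n+1$ pieces and bounded slopes that succeed when $\theta>\beta_nLD/2$, where $\beta_n$ depends only on $n$ (Theorem 4.5).

The lower bound concerns guarantees based on local optimality alone, not the behavior of a particular solver. The positive results are qualitative, and we do not determine the best $\beta_n$.

The logarithmic schedule and the depth used in Theorem 4.2 parallel Hajek's theorem on simulated annealing [6], although our process is deterministic. The mechanism is that repeated cuts accumulate in $\Phi_k$ and fill a basin. Filling basins by penalizing visits is the idea of metadynamics [8] and energy landscape paving [7]; here the smoothing does it without an added penalty. The lower bound uses the resisting oracle technique of [9].

The paper is organized as follows. Section 2 fixes the notation and the requirements on the solver. Section 3 describes the limit points of the method and proves the lower bound. Section 4 proves the two convergence theorems and ends with an example.

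## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm, $B(x,r)$ for its closed balls, and $x^{(j)}$ for the coordinates of $x$. Put $s_+=\max\{s,0\}$, $s_-=(-s)_+$ and $m=n+1$. Throughout, $C\subset\mathbb R^n$ is compact and convex with diameter $D>0$, the function $f:C\to\mathbb R$ is continuous, and $f^*=\min_Cf$. For $L>0$, let $\mathcal F_L$ be the class of $L$-Lipschitz functions on $C$. Its members are degree-one calm in the sense of [5].

A *cut*, or minimum type subgradient, at $x_k\in C$ is a function
$$h_k=\min_{1\le j\le m}\ell_{kj},\qquad \ell_{kj}=\langle a_{kj},\cdot\rangle+\alpha_{kj},$$
such that $h_k\le f$ on $C$ and $h_k(x_k)=f(x_k)$. A sequence of cuts has *bounded slopes* if $\|a_{kj}\|_1\le M$ for some $M$ and all $k,j$. It is *$\lambda$-pointed*, where $\lambda>0$, if
$$h_k(x)\le f(x_k)-\lambda\|x-x_k\|\qquad(x\in C,\ k\ge0).$$
For $f\in\mathcal F_L$, the simplicial cuts
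$$h_k(x_k+d)=f(x_k)+2nL\min\Big\{d^{(1)},\dots,d^{(n)},-\sum_jd^{(j)}\Big\} \tag{2.1}$$
have bounded slopes and are $2L$-pointed. Indeed, $n+1$ numbers with sum $0$ and minimum $-s$ lie in $[-s,ns]$.

Unless stated otherwise, $(p_k)$ is positive, nondecreasing and unbounded. Put
$$\tau_k=\frac{\ln(m(k+1))}{p_k},\qquad \theta=\limsup_{k\to\infty}\frac{\ln k}{p_k}=\limsup_{k\to\infty}\tau_k\in[0,\infty].$$
The smoothed model of [5] is
$$\Phi_k=\frac1{p_k}\ln\sum_{i=0}^kg_{i,p_k},\qquad g_{i,p}=\frac{m}{\sum_{j=1}^m e^{-p\ell_{ij}}}.$$
Let $\Psi_k=\max_{i\le k}h_i$ and $\Psi=\sup_kh_k\le f$. Directly from the definitions,
$$e^{ph_i}\le g_{i,p}\le me^{ph_i},\qquad \Psi_k\le\Phi_k\le\Psi_k+\tau_k, \tag{2.2}$$
and, with $p=p_k$,
$$\nabla\Phi_k=\frac{\sum_ig_{i,p}\sum_j\pi_{ij}a_{ij}}{\sum_ig_{i,p}},\qquad \pi_{ij}=\frac{e^{-p\ell_{ij}}}{\sum_{j'}e^{-p\ell_{ij'}}}. \tag{2.3}$$
In particular, $\Phi_k$ is $M$-Lipschitz if the slopes are bounded by $M$.

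We study Algorithm 3 of [5] without its stopping test, leaving the parameters and the solver open.

**Algorithm 1. Smoothed generalized cutting plane method**

**Step 0.** Choose $x_0\in C$ and set $k:=0$.

**Step 1.** Choose a cut $h_k$ at $x_k$ and form $\Phi_k$.

**Step 2.** Obtain $x_{k+1}\in C$ from a solver applied to $\Phi_k$. Set $k:=k+1$ and go to Step 1.

A run is *successful* if $\inf_kf(x_k)=f^*$. It is *uniformly local* if there are $r>0$ and $\epsilon_k\to0$ such that
$$\Phi_k(x_{k+1})\le\Phi_k(x)+\epsilon_k\qquad(x\in C\cap B(x_{k+1},r)). \tag{2.4}$$
It is *global* if this holds with $r=D$, which is the requirement in [5]. For $f\in\mathcal F_L$, a run is *stationary* if
$$\langle\nabla\Phi_k(x_{k+1}),x-x_{k+1}\rangle\ge-L\|x-x_{k+1}\|\qquad(x\in C). \tag{2.5}$$
This is the first-order condition with a constant tolerance. Every local minimizer of $\Phi_k$ on $C$ satisfies it.

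A *black-box rule* for $\mathcal F_L$ is a deterministic procedure that computes the pieces of $h_k$ from $x_0,f(x_0),\dots,x_k,f(x_k)$ and returns a cut whenever $f\in\mathcal F_L$. It may depend on $C$, $L$ and $(p_k)$. It has bounded slopes if one bound $M$ holds for all its runs.

## 3. A lower bound for the method with local solvers

We first measure how repeated cuts raise the smoothed model. Put $v_j=\Phi_{j-1}(x_j)$ for $j\ge1$. The following lemma holds for every solver.

**Lemma 3.1.** *Consider a run with bounded slopes.*

(i) *We have $\liminf_j(v_j-f(x_j))\ge0$ and $\limsup_j(v_j-f(x_j))\ge\theta$.*

(ii) *Let the cuts be $\lambda$-pointed, and let $\eta>0$ and $j_0\ge0$ be given. For all sufficiently large $k$ and all $x\in C$,*
$$\Phi_k(x)\le5\eta+\max\Big\{\Psi(x),\ \max_{j_0<j\le k}\big(v_j-\lambda\|x-x_j\|\big)\Big\}.$$

*Proof.* Fix $\eta>0$ and partition $C$ into finitely many cells, say $N$, of diameter at most $\eta/M$. If $x_i$ and $x_j$ share a cell, then $f(x_j)\ge h_i(x_j)\ge f(x_i)-\eta$. By symmetry $|f(x_i)-f(x_j)|\le\eta$, and hence $h_i(x_j)\ge f(x_j)-2\eta$.

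Let $\nu_j$ count the indices $i<j$ for which $x_i$ lies in the cell of $x_j$. For all but finitely many $j$ we have $\nu_j\ge1$, and then (2.2) gives
$$v_j-f(x_j)+2\eta\ge\frac{\ln\nu_j}{p_{j-1}}\ge0. \tag{3.1}$$
For every $K\ge2N$, some $j\le K$ has $\nu_j\ge K/(2N)$. This index satisfies $j\ge K/(2N)$ and
$$v_j-f(x_j)+2\eta\ge\frac{\ln(K/(2N))}{p_K}.$$
Since $p_K\to\infty$ and $\eta$ is arbitrary, (i) follows.

For (ii), we may increase $j_0$ so that (3.1) holds for all $j>j_0$. The indices $i\le j_0$ contribute at most $m(j_0+1)e^{p_k\Psi(x)}$ to $\sum_ig_{i,p_k}(x)$. Group the remaining indices $i\le k$ by cells, and let $j$ be the last index of a group. The group has at most $2\nu_j$ members. Since $\lambda\le M$, each member satisfies
$$h_i(x)\le f(x_j)-\lambda\|x-x_j\|+2\eta.$$
By (3.1) and $p_{j-1}\le p_k$, we have $\nu_j\le\exp(p_k(v_j-f(x_j)+2\eta))$. Thus the group contributes at most
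$$2m\exp\big(p_k(v_j-\lambda\|x-x_j\|+4\eta)\big).$$
Summing proves the claim as soon as $\ln(m(j_0+1+2N))\le\eta p_k$. □

Suppose that $\theta<\infty$. Then $(v_j)$ is bounded, because $h_0(x_j)\le v_j\le f(x_j)+\tau_{j-1}$. Let $\Gamma$ be the compact set of limit points of $(x_j,v_j)$. Its projection to $C$ is the set $\Omega$ of limit points of $(x_j)$. Part (i) of the lemma gives
$$v\ge f(y)\ \text{ for all }(y,v)\in\Gamma,\qquad v\ge f(y)+\theta\ \text{ for some }(y,v)\in\Gamma. \tag{3.2}$$
For $\lambda$-pointed cuts, part (ii) gives
$$\limsup_k\Phi_k(x)\le\max\Big\{\Psi(x),\ \max_{(y,v)\in\Gamma}\big(v-\lambda\|x-y\|\big)\Big\}. \tag{3.3}$$

The next theorem locates the limit points of global runs. For $\theta=0$, part (i) is the classical conclusion that all of them are optimal; compare [10] and [5, Section 4].

**Theorem 3.2.** *Let $\theta<\infty$ and consider a global run with bounded slopes.*

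(i) *Every $y\in\Omega$ satisfies $f(y)\le f^*+\theta$.*

(ii) *If the cuts are $\lambda$-pointed, then $\Psi\ge f^*+\theta$ on $C\setminus\Omega$. In particular, every $x\in C$ with $f(x)<f^*+\theta$ is a limit point.*

*Proof.* Comparison with a minimizer of $f$ gives $v_j\le f^*+\tau_{j-1}+\epsilon_{j-1}$. Hence $v\le f^*+\theta$ on $\Gamma$. Together with (3.2), this proves (i) and shows that $\limsup_jv_j=f^*+\theta$.

As the run is global, $\limsup_k\Phi_k(x)\ge f^*+\theta$ for every $x\in C$. If $x\notin\Omega$, the maximum over $\Gamma$ in (3.3) is smaller than $f^*+\theta$. Therefore $\Psi(x)\ge f^*+\theta$. □

We now prove the lower bound. An exact solver first forces the rule to build a barrier in the model. We then change the objective at unsampled points so that this barrier becomes a permanent trap.

**Theorem 3.3.** *Let $\theta<LD/2$. For every black-box rule for $\mathcal F_L$ with bounded slopes and every $x_0\in C$, there are $f\in\mathcal F_L$, $r>0$ and a run such that each $x_{k+1}$ minimizes $\Phi_k$ exactly on $C\cap B(x_{k+1},r)$, but*
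$$\inf_kf(x_k)>f^*.$$

*Proof.* We may assume that $x^{(1)}$ ranges over $[-D/2,D/2]$ on $C$. Choose $b$ and $L'$ with $\theta<b<LD/2$ and $2b/D<L'<L$. Put
$$f_0(x)=(b-L'|x^{(1)}|)_+,\qquad E=\{x\in C: x^{(1)}=0\},\qquad C_-=\{x\in C:x^{(1)}\le0\}.$$
The function $f_0$ vanishes on the sets $U_\pm=\{x\in C:\pm x^{(1)}>b/L'\}$. These are nonempty and relatively open, hence infinite.

*The barrier.* Run the rule on $f_0$, taking an exact global minimizer of each $\Phi_k$. We claim that the cuts are $L$-pointed. The function
$$g(x)=\max_{i\le k}\big(f_0(x_i)-L\|x-x_i\|\big)$$
belongs to $\mathcal F_L$ and agrees with $f_0$ at $x_0,\dots,x_k$. The rule cannot distinguish it from $f_0$, so $h_k\le g$. Since $L'<L$, we have $g(x)=f_0(x_k)-L\|x-x_k\|$ near $x_k$. Concavity of $h_k$ extends this upper bound along every segment in $C$ starting at $x_k$. This proves the claim.

As $f_0=b>\theta$ on $E$, Theorem 3.2 shows that $E\cap\Omega=\emptyset$ and $\Psi\ge\theta$ on $E$. Moreover,
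$$\limsup_k\max_Eh_k\le\theta-L\operatorname{dist}(E,\Omega)<\theta.$$
Consequently, there is a finite index $k_1$ such that
$$\Psi_{k_1}\ge\theta\quad\text{on }E. \tag{3.4}$$
We keep only the iterates and cuts with indices up to $k_1$.

*Changing the objective.* Suppose that $g\in\mathcal F_L$ equals a constant $c$ on $C\cap B(y,2\rho)$. By *lowering $g$ at $(y,\rho)$* we mean replacing it by
$$\min\{g,\ c-L\rho+L(\|\cdot-y\|-\rho)_+\}.$$
The new function belongs to $\mathcal F_L$ and equals $c-L\rho$ on $C\cap B(y,\rho)$. It agrees with $g$ outside $B(y,2\rho)$, since there $g(x)\le c+L(\|x-y\|-2\rho)$ by convexity of $C$.

Choose $y_\pm\in U_\pm$ and $\rho>0$ such that the sets $C\cap B(y_\pm,2\rho)$ lie in $U_\pm$ and contain none of $x_0,\dots,x_{k_1}$. Lower $f_0$ at $(y_-,\rho)$ and at $(y_+,\rho)$. The result $f_1$ has minimum $-\delta$, where $\delta=L\rho$, and the retained part of the run is valid for it.

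Continue with $f_1$ and exact global minimizers up to an index $k_2\ge k_1$ such that $\tau_k\le\theta+\delta/2$ for all $k\ge k_2$. Now lower $f_1$ once more, within a ball that lies in $B(y_+,\rho)$ and contains none of $x_0,\dots,x_{k_2}$. Call the result $f$. Then $f^*<-\delta$, while $f=f_1$ on $C_-$ and at $x_0,\dots,x_{k_2}$.

*The trap.* Continue the run with $f$. For $k\ge k_2$, let $x_{k+1}$ minimize $\Phi_k$ on $C_-$. By (2.2),
$$\Phi_k(x_{k+1})\le f(y_-)+\tau_k\le\theta-\delta/2,$$
whereas $\Phi_k\ge\theta$ on $E$ by (3.4). Hence $\operatorname{dist}(x_{k+1},E)\ge\delta/(2M)$. For $r=\delta/(4M)$, the convex set $C\cap B(x_{k+1},r)$ misses $E$ and so lies in $C_-$. Thus $x_{k+1}$ minimizes $\Phi_k$ on this set. For $k<k_2$ the same holds because $x_{k+1}$ is a global minimizer.

Finally, $f(x_k)=f_1(x_k)\ge-\delta>f^*$ for all $k$. □

**Remark 3.4.** If $\theta=0$, monotonicity of $(p_k)$ is unnecessary. In that case Lemma 3.1(i) follows from (3.1), and Lemma 3.1(ii) follows from (2.2). Theorem 3.3 therefore covers every sequence satisfying (1.1). A stopping test cannot help, since the values of all iterates stay a fixed amount above $f^*$.

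## 4. Logarithmic smoothing and convergence analysis

We first show that the constant in Theorem 3.3 cannot be increased. For $f\in\mathcal F_L$ and $x\in C$, let $H(x)$ be the least $t$ such that $x$ and some global minimizer lie in one connected component of $\{f\le t\}$. The least value exists because a decreasing intersection of compact connected sets is connected. As in [6], define the *depth*
$$\Delta(f)=\sup_{x\in C}\big(H(x)-f(x)\big).$$

**Lemma 4.1.** *For $f\in\mathcal F_L$, the function $H$ is $L$-Lipschitz and $\Delta(f)<LD/2$.*

*Proof.* On the segment $[x,x']$ we have $f\le H(x)+L\|x-x'\|$. Hence $H(x')\le H(x)+L\|x-x'\|$. In particular, the supremum defining $\Delta(f)$ is attained.

If $f(x)=f^*$, then $H(x)=f(x)$. Otherwise, join $x$ to a global minimizer by a segment. Averaging the Lipschitz bounds from its two ends gives $H(x)\le(f(x)+f^*+LD)/2<f(x)+LD/2$. □

**Theorem 4.2.** *Let $f\in\mathcal F_L$ and $\theta>\Delta(f)$. Consider a uniformly local run whose cuts have bounded slopes and are $\lambda$-pointed for some $\lambda>L$. Then some limit point of the run is a global minimizer. In particular, this holds for the cuts (2.1) and all $f\in\mathcal F_L$ if $\theta\ge LD/2$.*

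*Proof.* **Case 1: $\theta<\infty$.** Let $(\bar y,\bar v)$ maximize $v-H(y)$ on $\Gamma$. By (3.2),
$$\bar v-H(\bar y)\ge\theta-\Delta(f)>0.$$
Let $Z$ be the component of $\{f\le H(\bar y)\}$ containing $\bar y$. It contains a global minimizer, and $H\le H(\bar y)$ on $Z$. The set
$$Z'=\{x\in Z:(x,v)\in\Gamma\text{ for some }v\ge\bar v\}$$
is nonempty and closed. We show that it is open in $Z$.

Let $x'\in Z'$ and $x\in Z$ satisfy $\|x-x'\|<r$. By (2.4), $\limsup_k\Phi_k(x)\ge\bar v$. Since $\Psi(x)\le H(\bar y)<\bar v$, inequality (3.3) provides $(y,v)\in\Gamma$ with
$$v\ge\bar v+\lambda\|x-y\|.$$
On the other hand, the choice of $(\bar y,\bar v)$ gives
$$v\le\bar v+H(y)-H(\bar y)\le\bar v+H(y)-H(x)\le\bar v+L\|x-y\|.$$
As $\lambda>L$, we obtain $y=x$ and $x\in Z'$. Thus $Z=Z'\subset\Omega$.

**Case 2: $\theta=\infty$.** By Lemma 3.1(i), $V_j=\max_{i\le j}v_i$ tends to infinity. Let $Z'$ now consist of the limits of those subsequences of $(x_j)$ along which $V_j-v_j\to0$. This set is nonempty and closed.

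Let $x'\in Z'$ and $x\in C$ satisfy $\|x-x'\|<r$, and fix $\eta>0$ and $j_0$. By (2.4), $\Phi_k(x)\ge V_{k+1}-\eta$ for infinitely many $k$. Since $\Psi(x)$ is finite, Lemma 3.1(ii) gives an index $j>j_0$ with
$$V_j-v_j+\lambda\|x-x_j\|\le6\eta.$$
Hence $x\in Z'$, and connectedness gives $Z'=C$.

The last assertion follows from Lemma 4.1. □

Local solvers do not usually certify a radius of optimality, so we turn to stationary runs. We give each cut one steep piece that descends toward a target point. Repeated cuts at one place then make the direction of the target a descent direction there.

Define
$$a=4n^2L,\qquad \kappa=me^{12},\qquad A=\sum_{\omega\in\mathbb Z^{n-1}}\exp\frac{1-\|\omega\|}{4n^2},\qquad R=38nm\kappa A,$$
where the sum has the single term $\omega=0$ if $n=1$. From now on,
$$\beta_n=32n^2R,\qquad M=\beta_nL=8Ra.$$
Fix a sequence $(z_s)_{s\ge1}$ dense in $C$, and start with the counter $s=1$.

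**Algorithm 2. Constructing an oriented cut**

**Input:** The point $x_k$, the value $f(x_k)$ and the current counter $s$.

**Step 1.** If $\|x_k-z_s\|<1/s$, set $s:=s+1$. The *target* is $z_s$.

**Step 2.** Take the first signed coordinate vector $u_k=\pm e_q$, in a fixed order, with $\langle u_k,x_k-z_s\rangle=\|x_k-z_s\|$. Put $\gamma_j(d)=d^{(j)}$ for $j\ne q$, and $\gamma_q(d)=-\sum_{j\ne q}d^{(j)}$.

**Output:** The minimum $h_k$ of the affine functions
$$\ell_{kj}(x_k+d)=f(x_k)+4L\big(n\gamma_j(d)-\langle u_k,d\rangle\big)\quad(1\le j\le n),$$
$$\ell_{km}(x_k+d)=f(x_k)+M\langle u_k,d\rangle.$$

**Lemma 4.3.** *The first $n$ slopes of $h_k$ have $\ell_1$-norm at most $a$. With $t=\langle u_k,d\rangle$ and $d'=d-tu_k$,*
$$h_k(x_k+d)\le f(x_k)-2L(\|d'\|+|t|)-\tfrac M4t_-. \tag{4.1}$$
*In particular, Algorithm 2 is a black-box rule for $\mathcal F_L$ with slopes bounded by $M$.*

*Proof.* The norms in question are at most $4L(n(n-1)+1)\le a$. The numbers $\gamma_j(d)$ sum to zero, so their minimum is at most $-\|d'\|/n$. Therefore
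$$h_k(x_k+d)-f(x_k)\le\min\{-4L(\|d'\|+t),\ Mt\}.$$
For $t\ge0$, use the first term. For $t<0$, use the average of the two terms and $M\ge16L$. □

The next lemma limits how long a stationary run can avoid its target.

**Lemma 4.4.** *Consider a stationary run with Algorithm 2 and $f\in\mathcal F_L$. Suppose that for all $k\ge k_*$ the target is $z$ and $\|x_k-z\|\ge\rho>0$. There is $P_0=P_0(n,L,D,\rho)$ with the following property. If $P\ge P_0$, $k_*\le k_0<k_1$, and $P\le p_k\le2P$ for $k_0\le k<k_1$, then*
$$k_1+1\le e^{PMD/4}(k_0+1).$$

*Proof.* Translate so that $z=0$. Call an index $i$ *old* if $i\le k_0$ and *new* if $k_0<i\le k_1$. For each signed coordinate vector $u$, partition $u^\perp$ by a grid of cubes of side $1/(Pa)$. The *type* of a new index $i$ consists of:

- the vector $u_i$;
- the *level* $\sigma_i=\lfloor PM\|x_i\|\rfloor$;
- the cube containing the projection of $x_i$ onto $u_i^\perp$.

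Let $T$ be the least number such that every type of level $\sigma'$ occurs at most $Te^{\sigma'/8}$ times, for every $\sigma'$. Choose a type attaining equality. Let $\sigma$ be its level, $N=Te^{\sigma/8}$ its number of occurrences, and $k+1$ its last occurrence. Put
$$x=x_{k+1},\qquad p=p_k,\qquad w_i=e^{-pf(x)}g_{i,p}(x).$$
All sums over $i$ below are restricted to $i\le k$.

Apply (2.5) in the direction of the target. By (2.3) and the bound $a$ on the first $n$ slopes,
$$M\sum_iw_i\,\pi_{im}(x)\frac{\langle u_i,x\rangle}{\|x\|}\le(L+a)\sum_iw_i\le2a\sum_iw_i. \tag{4.2}$$

Suppose that $i$ is one of the $N-1$ earlier indices of the chosen type. Then $\langle u_i,x\rangle=\|x\|$, and
$$\|x-x_i\|\le\frac1{Pa},\qquad|\langle u_i,x-x_i\rangle|\le\frac1{PM}.$$
Hence $p|\ell_{ij}(x)-f(x)|\le4$ for every $j$, which gives
$$w_i\pi_{im}(x)\ge\frac{me^{-4}}{(me^4)^2}=\frac1\kappa.$$

Let $J$ be the set of new indices $i\le k$ with $\langle u_i,x\rangle<0$. Negative terms on the left of (4.2) come only from $J$ and from old indices. Since $w_i\le m$ and $2a/M=1/(4R)$, we obtain
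$$N-1\le2m\kappa(k_0+1)+\kappa\sum_{i\in J}w_i+\frac{\kappa}{4R}\sum_{i\text{ new}}w_i. \tag{4.3}$$

We estimate the two sums. For a new index $i$, write $x-x_i=tu_i+d'$ with $d'\perp u_i$, so that $t=\langle u_i,x\rangle-\|x_i\|$. By (2.2), (4.1) and the Lipschitz property of $f$,
$$w_i\le m\exp\big(-PL\|d'\|-PMt_-/4\big).$$
We always have $PMt_-\ge(\sigma_i-\sigma-1)_+$. For $i\in J$ we also have $PMt_-\ge\sigma_i>PM\rho-1$.

For a fixed direction and level, the suprema of $e^{-PL\|d'\|}$ over the cubes sum to at most $A$. There are $2n$ directions. Using $e^{1/8}\sum_{j\in\mathbb Z}e^{-|j|/8}<19$, we get
$$\kappa\sum_{i\text{ new}}w_i\le2nm\kappa AT\sum_{\sigma'\ge0}e^{\sigma'/8-(\sigma'-\sigma-1)_+/4}\le RN.$$
Similarly, since $T\le N$,
$$\kappa\sum_{i\in J}w_i\le2nm\kappa AT\sum_{\sigma'>PM\rho-1}e^{-\sigma'/8}\le RNe^{-PM\rho/8}.$$
For large $P$ the last expression is at most $N/4$. Then (4.3) yields
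$$T\le N\le6m\kappa(k_0+1).$$

At most $2n(PMD+2)^n$ types occur, and all levels are at most $PMD$. Thus
$$k_1-k_0\le12nm\kappa\,(PMD+2)^n\,e^{PMD/8}(k_0+1).$$
This implies the assertion for sufficiently large $P$. □

**Theorem 4.5.** *Let $\theta>\beta_nLD/2$ and $f\in\mathcal F_L$. The iterates of every stationary run with Algorithm 2 are dense in $C$. In particular, the run is successful.*

*Proof.* If the counter tends to infinity, each $z_s$ has an iterate within distance $1/s$. Since $C$ has no isolated points, the iterates are then dense.

Suppose instead that the counter is eventually constant, so that Lemma 4.4 applies. Let $K_j$ be the first index $k$ with $p_k\ge2^j$. For all large $j$, the lemma with $P=2^j$ gives
$$\ln(K_{j+1}+1)\le\ln(K_j+1)+2^jMD/4;$$
this is trivial if $K_{j+1}=K_j$. Summing, we find $\ln(K_{j+1}+1)\le2^jMD/2+O(1)$. For $K_j\le k<K_{j+1}$ it follows that
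$$\frac{\ln k}{p_k}\le\frac{MD}2+O(2^{-j}).$$
Hence $\theta\le\beta_nLD/2$, a contradiction. □

The run constructed in Theorem 3.3 is both uniformly local and stationary. Combining that theorem with Theorems 4.2 and 4.5 gives two characterizations.

**Corollary 4.6.** *Let $(p_k)$ be positive, nondecreasing and unbounded.*

(i) *Fix $L>0$. There is a black-box rule with bounded slopes whose uniformly local runs are all successful on $\mathcal F_L$ if and only if*
$$\liminf_{k\to\infty}\frac{p_k}{\ln k}\le\frac2{LD}.$$

(ii) *There is, for every $L>0$, a black-box rule with bounded slopes whose stationary runs are all successful on $\mathcal F_L$ if and only if $\liminf_kp_k/\ln k=0$.*

**Remark 4.7.** Gradient projection achieves (2.5) in finitely many steps. The Hessian of $\Phi_k$ is $p_k$ times a difference of two positive semidefinite matrices of spectral norm at most $M^2$. Its norm is therefore at most $\Lambda=p_kM^2$. A projected gradient step $y\mapsto y^+$ with step size $1/\Lambda$ lowers $\Phi_k$ by at least $\frac\Lambda2\|y^+-y\|_2^2$, and
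$$\langle\nabla\Phi_k(y^+),x-y^+\rangle\ge-2\sqrt n\,\Lambda\|y^+-y\|_2\,\|x-y^+\|\qquad(x\in C).$$
So either $y^+$ satisfies (2.5), or the value drops by at least $L^2/(8n\Lambda)$. As $\Phi_k$ varies by at most $MD$ on $C$, at most $1+8n\beta_n^3LDp_k$ steps are needed from any starting point. For $p_k=c\ln(k+2)$ with $0<c<2/(\beta_nLD)$, the method thus succeeds with $O_n(\ln k)$ gradient steps in iteration $k$.

We close with an example showing that Theorem 4.2 needs the common radius, and that the cuts (2.1) cannot replace the oriented cuts in Theorem 4.5.

**Example 4.8.** Let $C=[-1,1]$, $f(x)=|x|$, $L=1$ and $x_0=1$, and let $(p_k)$ be any positive sequence. The cuts (2.1) at $\pm1$ are $1-2|x\mp1|$. The minimizer of $\Phi_0$ is $x_1=-1$. Suppose that the iterates so far consist of $N_+\ge1$ copies of $1$ and $N_-\ge1$ copies of $-1$. Then
$$\Phi_k(x)=1+\frac1{p_k}\ln\Big(\frac{N_+}{\cosh(2p_k(x-1))}+\frac{N_-}{\cosh(2p_k(x+1))}\Big).$$
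We have $\Phi_k'(-1)>0>\Phi_k'(1)$, so both endpoints are strict local minimizers on $C$. A local solver may therefore alternate forever between the two maximizers of $f$. The same cuts and the same run are valid for the function $\sqrt{|x|}$ of [5, Example 4.6].
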